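\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\HH}{\mathcal{H}_{2H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Tail Asymptotics of Shepp Statistics\\[3pt]
for Fractional Brownian Motion with $H<1/2$}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Let $M_H(T)$ be the maximum of $B_H(s+\tau)-B_H(s)$
over $(\tau,s)\in[0,1]\times[0,T]$, where $B_H$ is a standard fractional
Brownian motion. For $H\in(0,1/2)$ and fixed $T>0$, Hashorva and Tan (2013)
found the exact tail asymptotics of $M_H(T)$. We give a short proof of their
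theorem through the Laplace transform of $M_H(T)$. A single convolution
inequality produces the Pickands constant in both the upper and the lower
bound. The proof uses Gaussian isoperimetry, but it needs neither the Pickands
lemma, nor the tail asymptotics of homogeneous fields, nor the Piterbarg
inequality.

\medskip
\noindent{\bf Key Words:} Shepp statistics; fractional Brownian motion; exact
asymptotics; Laplace transform; Pickands constant.

\medskip
\noindent{\bf AMS Classification:} Primary 60G15; secondary 60G70

\section{Introduction}

Write $\{B_H(t),t\in\R\}$ for a standard fractional Brownian motion (fBm) of
Hurst index $H\in(0,1)$, that is, a centered Gaussian process with continuous
paths, $B_H(0)=0$ and $\Var(B_H(t)-B_H(s))=|t-s|^{2H}$. We consider its field
of increments and the maximum of this field,
$$
Z_H(\tau,s)=B_H(s+\tau)-B_H(s),\qquad
M_H(T)=\max_{0\le\tau\le1,\ 0\le s\le T}Z_H(\tau,s).
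$$
Such maxima arise as limits of scan statistics. They are named after Shepp
(1971), who treated Brownian motion with a fixed window length $\tau$.

The exact tail asymptotics of $M_H(T)$ is due to Zholud (2008) for $H=1/2$ and
to Hashorva and Tan (2013) for $H<1/2$. D\k{e}bicki, Hashorva and Ji (2016,
Proposition 3.5) cover every $H\in(0,1)$ by a general theorem on fields whose
variance is maximal along a segment. For $H<1/2$ the last two papers follow the
same plan, which goes back to Piterbarg (2001). The Piterbarg inequality reduces
the domain to a shrinking strip, which is cut into a growing number of cells.
Each cell is handled by the Slepian inequality and by the Pickands theorem for
homogeneous fields on shrinking sets (Piterbarg (1996), Theorem 7.2), which
itself rests on the Pickands lemma and the double-sum method. A second double
sum, over adjacent and non-adjacent cells, then has to be estimated. A
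streamlined account of the double-sum method is given by D\k{e}bicki, Hashorva
and Rolski (2026). For stationary processes there are also the approaches of
Berman (1982) and of Albin and Choi (2010).

In this note we prove the theorem of Hashorva and Tan without using any earlier
result on exact excursion probabilities. We start from the observation of
Lifshits (1994) that the exact tail of a Gaussian maximum can be read off from
its Laplace transform. The Laplace transform of $M_H(T)$ already has the form of
the expectation which defines the Pickands constant, with a weight that accounts
for the variance. Hence no conditioning or weak convergence is required. After a
Gaussian comparison, this expectation becomes a translation invariant norm of
the weight. Averaging over translations bounds the norm from both sides, and
this step replaces both of the double sums above. What remains is to put
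together finitely many pieces which do not depend on the threshold.

Section 2 states the theorem, and Section 3 contains the proofs.

\section{Main Result}

For $\lambda>0$ set
$$
\HH(\lambda)=\E\Bigl\{\max_{0\le t\le\lambda}e^{\sqrt2B_H(t)-t^{2H}}\Bigr\}.
$$
The Pickands constant is $\HH=\lim_{\lambda\to\infty}\HH(\lambda)/\lambda$. It is
classical that this limit exists in $(0,\infty)$; see Pickands (1969) and
Piterbarg (1996). Apart from this fact, the only result that we quote is the
Gaussian isoperimetric inequality, stated in \eqref{iso} below. Throughout, $N$
is a standard normal random variable, $\Phi$ is its distribution function,
$\Psi=1-\Phi$, and $\sim$ means that the ratio of the two sides tends to $1$.

\begin{theo}[Hashorva and Tan (2013)]\label{main}
If $H\in(0,1/2)$ and $T>0$, then
$$
P(M_H(T)>u)\sim\frac{T}{H}\,2^{-1/H}\,\HH^2\,u^{2/H-2}\,\Psi(u),
\qquad u\to\infty.
$$
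\end{theo}

\noindent{\bf Remark.} a) The main role of the assumption $H<1/2$ is to make the
correlation scale $u^{-1/H}$ much smaller than the scale $u^{-2}$ on which the
variance matters. We take from Hashorva and Tan (2013) the use of an
intermediate scale and of the coordinates $(t,s)=(s+\tau,s)$.

b) As in the original theorem, $T$ is fixed. The extensions to varying $T$
indicated in the remarks of that paper are not considered here.

\section{Proofs}

All Gaussian fields below are centered and have continuous paths. Let $M$ be
the maximum of such a field over a compact subset of a Euclidean space, and let
$\sigma^2$ be its maximal variance there. The isoperimetric inequality of
Sudakov and Tsirelson (1974) and Borell (1975) states that
\begin{equation}\label{iso}
P(M\le y)\ge\Phi(x)\quad\Longrightarrow\quad P(M\le y+\sigma h)\ge\Phi(x+h),
\qquad x,y\in\R,\ h\ge0 .
\end{equation}
Thus the quantile function $g(x)=\min\{y:P(M\le y)\ge\Phi(x)\}$ is
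non-decreasing and $\sigma$-Lipschitz. Since $M$ has the law of $g(N)$, we get
$\E\{e^{uM}\}\le e^{ug(0)}(1+e^{\sigma^2u^2/2})$ for $u>0$. In particular,
\begin{equation}\label{small}
\lim_{u\to\infty}\E\{e^{uM-u^2/2}\}=0\qquad\text{if }\sigma<1 .
\end{equation}

We need three lemmas. The first is a version of the principle of Lifshits
(1994), for which we give a direct proof.

\begin{lem}\label{tauber}
Let $\sigma=1$ and suppose that $L(u):=\E\{e^{uM-u^2/2}\}\sim Cu^a$ as
$u\to\infty$, where $C,a>0$. Then $P(M>u)\sim Cu^a\Psi(u)$.
\end{lem}

\noindent{\bf Proof:} The function $d(x)=g(x)-x$ is non-increasing. It is also
non-negative, because $M$ dominates a standard normal variable. We claim that
\begin{equation}\label{claim}
e^{xd(x)}\sim Cx^a,\qquad x\to\infty .
\end{equation}
For $v=x-\sqrt x$ we have
$$
L(v)\ge e^{vd(x)}\,\E\{e^{vN-v^2/2};N\le x\}=e^{vd(x)}\Phi(\sqrt x).
$$
Hence $d(x)=O(x^{-1}\ln x)$, so that $\sqrt x\,d(x)\to0$, and the upper bound in
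\eqref{claim} follows. Next let $w=x+\sqrt x$. If $N>x$, then
$wg(N)\le wN+wd(x)$, and if $N\le x$, then $wg(N)\le xg(N)+\sqrt x\,g(x)$.
Therefore
$$
L(w)\le e^{wd(x)}+e^{\sqrt x\,g(x)+(x^2-w^2)/2}L(x)
=e^{\sqrt x\,d(x)}\bigl(e^{xd(x)}+e^{-x/2}L(x)\bigr).
$$
As $e^{-x/2}L(x)\to0$, this gives the lower bound in \eqref{claim}.

For large $u$ let $x$ be the largest solution of $g(x)=u$. Then $u=x+d(x)$ and
$x\to\infty$ with $u$. Since $\Psi(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$, we obtain
$$
P(M>u)=\Psi(x)\sim e^{xd(x)+d(x)^2/2}\,\Psi(u)\sim Cu^a\Psi(u).\eqno\Box
$$

A \emph{weight} on a compact set $K\subset\R^2$ is a continuous function
$f:K\to[0,\infty)$, extended by zero to the plane. For a Gaussian field $X$
defined on $K$ put
$$
\W(X,f)=\E\Bigl\{\max_{z\in K}f(z)\,e^{X(z)-\Var X(z)/2}\Bigr\}.
$$
This is a weighted Wills functional, see Vitale (1996). The next lemma is known
in the theory of max-stable laws; see D\k{e}bicki and Hashorva (2020, Theorem
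3.1) and Corradini and Strokorb (2022, Theorem 4.7). We prove it by the usual
Gaussian interpolation, as in Kahane (1986) and Chatterjee (2005).

\begin{lem}\label{compare}
If two Gaussian fields satisfy
$\Var(X_0(z)-X_0(z'))\le\Var(X_1(z)-X_1(z'))$ for all $z,z'\in K$, then
$\W(X_0,f)\le\W(X_1,f)$ for every weight $f$ on $K$.
\end{lem}

\noindent{\bf Proof:} By monotone convergence we may assume that
$K=\{z_1,\dots,z_m\}$ and $f>0$ on $K$. For $p>1$ let
$F(y)=(\sum_if(z_i)^pe^{py_i})^{1/p}$, $y\in\R^m$. Its partial derivatives
satisfy $\sum_jF_j=F$, hence $\sum_jF_{ij}=F_i$, and
$F_{ij}=(1-p)F_iF_j/F\le0$ for $i\ne j$. Take $X_0,X_1$ independent and set
$$
X_\theta=\sqrt{1-\theta}\,X_0+\sqrt\theta\,X_1,\qquad
\xi_\theta=\bigl(X_\theta(z_i)-\tfrac12\Var X_\theta(z_i)\bigr)_{i\le m}.
$$
Let $D$ be the covariance matrix of $X_1$ minus that of $X_0$. By assumption
$D_{ii}+D_{jj}-2D_{ij}\ge0$. Since $F$ and its derivatives grow at most
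exponentially, Gaussian integration by parts gives, for $0<\theta<1$,
\begin{align*}
\frac{d}{d\theta}\E\{F(\xi_\theta)\}
&=\frac12\sum_{i,j}D_{ij}\E\{F_{ij}(\xi_\theta)\}
 -\frac12\sum_iD_{ii}\E\{F_i(\xi_\theta)\}\\
&=-\frac14\sum_{i\ne j}(D_{ii}+D_{jj}-2D_{ij})\E\{F_{ij}(\xi_\theta)\}\ \ge\ 0 .
\end{align*}
Thus $\E\{F(\xi_0)\}\le\E\{F(\xi_1)\}$, and we let $p\to\infty$.\hfill$\Box$

\medskip
The third lemma is the key step. With $B_H'$ an independent copy of $B_H$ and
$c>0$, define
$$
V_c(t,s)=\sqrt2\,B_H(ct)+\sqrt2\,B_H'(cs),\qquad \|f\|_c=\W(V_c,f).
$$
Further, let $Q_r=[-r/2,r/2]^2$ and $f_r(z)=\sup_{z+Q_r}f$. Integrals without
limits are taken over $\R^2$. The lower bound below extends the familiar
inequality $\HH(\lambda)\ge\lambda\HH$ from intervals to arbitrary weights.

\begin{lem}\label{average}
For every weight $f$ and all $c,r>0$,
$$
c^2\,\HH^2\int f\ \le\ \|f\|_c\ \le\ \frac{\HH(cr)^2}{r^2}\int f_r .
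$$
\end{lem}

\noindent{\bf Proof:} The fields $V_c$ and $V_c(\cdot+z)$ have the same increment
variances, so Lemma \ref{compare} shows that $\|\cdot\|_c$ is translation
invariant. (This is the stationarity of Brown--Resnick fields; see Kabluchko,
Schlather and de Haan (2009).) Together with the independence of $B_H$ and
$B_H'$, this gives $\|\one_{Q_r}\|_c=\HH(cr)^2$. Moreover, the supremum of an
integral is at most the integral of the suprema. Hence, for weights $\phi,\psi$
and an integrable function $k\ge0$,
\begin{equation}\label{conv}
\phi\le\psi*k\quad\Longrightarrow\quad
\|\phi\|_c\le\int\|\psi(\cdot-z)\|_c\,k(z)\,dz=\|\psi\|_c\int k .
\end{equation}
Choose $b$ such that $f$ vanishes outside $Q_b$. For every $R>0$ we have the
pointwise inequalities
$$
r^2f\le\one_{Q_r}*f_r,\qquad \Bigl(\int f\Bigr)\one_{Q_R}\le f*\one_{Q_{R+b}} .
$$
By \eqref{conv}, the first gives the upper bound. The second gives
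$\HH(cR)^2\int f\le(R+b)^2\|f\|_c$, and the lower bound follows on dividing by
$R^2$ and letting $R\to\infty$.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{main}.} Put $a=2/H-2$ and
$\kappa=2^{-1/H}\HH^2/H$. By Lemma \ref{tauber} it suffices to show that
\begin{equation}\label{goal}
\lim_{u\to\infty}u^{-a}\,\E\{e^{uM_H(T)-u^2/2}\}=\kappa T .
\end{equation}
Fix $\ve\in(0,1/4)$ and write $Y(t,s)=B_H(t)-B_H(s)$. For a closed interval
$I\subset[0,T]$ of length $|I|\in(0,\ve]$ let
$$
K_I=\{(t,s):s\in I,\ 1-\ve\le t-s\le1\},\qquad S_I=\max_{K_I}Y .
$$
Since $\Var Y(t,s)=(t-s)^{2H}$, we have the identity
$$
\E\{e^{uS_I-u^2/2}\}=\W(uY,f),\qquad
f(t,s)=e^{-u^2(1-(t-s)^{2H})/2}\,\one_{K_I}(t,s).
$$

If $(t,s),(t',s')\in K_I$, then $|s-s'|\le\ve$, $|t-t'|\le1$ and
$\min(t,t')-\max(s,s')\ge1/2$. As $0<H(1-2H)\le1/8$, it follows that
\begin{align*}
2\bigl|\Cov\bigl(B_H(t)-B_H(t'),B_H(s)-B_H(s')\bigr)\bigr|
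&=2H(1-2H)\Bigl|\int_{t'}^t\!\int_{s'}^s(x-y)^{2H-2}\,dy\,dx\Bigr|\\
&\le|t-t'|\,|s-s'|\le\ve|t-t'|^{2H}.
\end{align*}
So $\Var(Y(t,s)-Y(t',s'))$ lies between the two numbers
$(1\pm\ve)(|t-t'|^{2H}+|s-s'|^{2H})$, and Lemma \ref{compare} yields
\begin{equation}\label{sandwich}
\|f\|_{c_-}\le\E\{e^{uS_I-u^2/2}\}\le\|f\|_{c_+},\qquad
c_\pm=\bigl((1\pm\ve)u^2/2\bigr)^{1/(2H)} .
\end{equation}

We now apply Lemma \ref{average} with $r=u^{-1-1/(2H)}$. Since $H<1/2$, we have
$u^2r\to0$ and $c_+r\to\infty$ as $u\to\infty$, so that
$\HH(c_+r)/r\sim c_+\HH$. By concavity, $1-\tau^{2H}\ge2H(1-\tau)$. The
substitution $\tau=1-x/u^2$ and dominated convergence therefore give
$$
\int f=|I|\int_{1-\ve}^1e^{-u^2(1-\tau^{2H})/2}\,d\tau\sim\frac{|I|}{Hu^2}.
$$
A shift by an element of $Q_r$ changes $s$ by at most $r/2$ and $t-s$ by at most
$r$. Hence, by the same concavity bound,
$$
\int f_r\le(|I|+r)\int_{-\infty}^{1+r}e^{-Hu^2(1-\tau-r)}\,d\tau
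=\frac{(|I|+r)\,e^{2Hu^2r}}{Hu^2}\sim\frac{|I|}{Hu^2}.
$$
Thus \eqref{sandwich} and Lemma \ref{average} show that, as $u\to\infty$,
\begin{equation}\label{local}
(1-\ve)^{1/H}\kappa|I|+o(1)\le u^{-a}\,\E\{e^{uS_I-u^2/2}\}
\le(1+\ve)^{1/H}\kappa|I|+o(1).
\end{equation}

It remains to add up the pieces. Fix an integer $n\ge T/\ve$ and divide $[0,T]$
into closed intervals $I_1,\dots,I_n$ of length $T/n$. Let $J_i$ be the closed
interval of length $(1-\ve)T/n$ with the same midpoint as $I_i$, and let $S_0$
be the maximum of $Z_H$ over $[0,1-\ve]\times[0,T]$. Then
\begin{equation}\label{patch}
\sum_{i=1}^ne^{uS_{J_i}}-\sum_{i<j}e^{u(S_{J_i}+S_{J_j})/2}
\ \le\ e^{uM_H(T)}\ \le\ e^{uS_0}+\sum_{i=1}^ne^{uS_{I_i}} .
\end{equation}
For the left inequality, note that the largest term of the first sum is at most
$e^{uM_H(T)}$, and that every other term is at most its geometric mean with the
largest one.

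Clearly \eqref{small} applies to $S_0$. For $i\ne j$ it also applies to
$(S_{J_i}+S_{J_j})/2$, which is the maximum of $(Y(t,s)+Y(t',s'))/2$ over the
compact set $K_{J_i}\times K_{J_j}$. Indeed, the variance of this field is
continuous and at most $1$. It could equal $1$ only if $t-s=t'-s'=1$ and the two
summands had covariance $1$. But for $t-s=t'-s'=1$ and $h=|s-s'|>0$ their
covariance is
$$
\tfrac12\bigl((1+h)^{2H}+|1-h|^{2H}\bigr)-h^{2H}\le(1+h)^{2H}-h^{2H}<1 .
$$
Now multiply \eqref{patch} by $u^{-a}e^{-u^2/2}$ and take expectations. By
\eqref{small} and \eqref{local}, the lower and upper limits of the expression in
\eqref{goal} lie between $(1-\ve)^{1+1/H}\kappa T$ and $(1+\ve)^{1/H}\kappa T$.
Since $\ve$ can be taken arbitrarily small, \eqref{goal} follows.\hfill$\Box$

\end{document}
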